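# An elementary proof that entanglement is irreversible under non-entangling operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lami and Regula ruled out a second law of entanglement under non-entangling operations by finding a two-qutrit state that costs one ebit per copy and yields only $\log_2(3/2)$. We derive both values from the Cauchy–Schwarz inequality and an average over random phases. The proof uses no entanglement measure, entropy, partial transpose or coding theorem. Each rate is read off the largest entry of a $3\times3$ matrix, and the estimate that bounds the cost also provides an optimal distillation protocol with zero error. A short addition, using the partial transpose and Jensen's formula, treats the same state under PPT-preserving operations, under sub-exponential generation of negativity or standard robustness, and at every error below one. In particular, it recovers the exponential strong converse of Kondra *et al.* with an explicit exponent.

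---

In thermodynamics a single function, the entropy, decides which adiabatic transformations between comparable equilibrium states are possible [1]. Pure-state entanglement behaves in the same way in the many-copy limit [2], but mixed-state entanglement under local operations and classical communication (LOCC) does not [3]. Reversibility returns if the operations may create a vanishing amount of generalised robustness [4, 5]. Lami and Regula [6] proved that it fails if they may create no entanglement at all.

Their proof relies on several general tools. The cost is bounded through a new quantity, the tempered negativity, whose super-multiplicativity and stability must first be established. The distillable entanglement is bounded above through the relative entropy of entanglement, and below by the hashing inequality of Devetak and Winter [7]. Regula and Lami later rederived the cost bound from a theory of norm-contractive maps [8]. Kondra *et al.* [9] proved an exponential strong converse and gave elementary upper bounds on both rates, relying on [6] for the achievability of the distillation rate.

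Here we show that the two lower bounds, where the remaining work lies, follow from one elementary estimate: on separable states, an operator $\sum_{x,y}w_{xy}|xx\rangle\langle yy|$ has expectation at most $\max_{x,y}|w_{xy}|$ in modulus. Applied to the witness found by Lami and Regula, this bounds the cost. Applied to the support projector of their state, it replaces the hashing inequality. The complete proof occupies Methods A and B and uses only matrix algebra.

## Distillation and dilution

A linear map between bipartite systems is *non-entangling* if it is positive, preserves the trace, and sends separable states to separable states. As in [6], complete positivity is not assumed. The protocols below are completely positive, so assuming it would not change the results.

Write

$$
\Phi_d=\frac1d\sum_{x,y=1}^d|xx\rangle\langle yy|,\qquad P_d=\sum_{x=1}^d|xx\rangle\langle xx| ,
$$

so that $\Phi_{2^m}$ consists of $m$ ebits. The *error* of a protocol is the trace distance $\frac12\|\cdot\|_1$ between its output and its target.

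Distillation at rate $R>0$ aims to turn $\rho^{\otimes n}$ into $\lceil Rn\rceil$ ebits. Dilution at rate $R>0$ aims to turn $\lfloor Rn\rfloor$ ebits into $\rho^{\otimes n}$. A rate is $\varepsilon$-achievable if some sequence of allowed maps has errors $\eta_n$ with $\limsup_n\eta_n\le\varepsilon$. The distillable entanglement $E_d^\varepsilon(\rho)$ is the supremum of the $\varepsilon$-achievable distillation rates. The entanglement cost $E_c^\varepsilon(\rho)$ is the infimum of the $\varepsilon$-achievable dilution rates. We omit the superscript when $\varepsilon=0$.

## An irreversible state

Let $Q=P_3-\Phi_3$, a projector of rank two, and let $\omega_3=Q/2$.

**Theorem 1** (Lami and Regula [6]). *Under non-entangling operations,*

$$
E_c(\omega_3)=1>\log_2\tfrac32=E_d(\omega_3).
$$

*In particular, entanglement manipulation under these operations is irreversible.*

## Where does the gap come from?

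Consider the operators

$$
W_z=Q+z\,\Phi_3=\frac{2+z}{3}\sum_i|ii\rangle\langle ii|-\frac{1-z}{3}\sum_{i\ne j}|ii\rangle\langle jj| . \tag{1}
$$

All of them have expectation $1$ on $\omega_3$. On separable states their expectation is bounded by the largest modulus of an entry,

$$
h(z)=\tfrac13\max\{|2+z|,\,|1-z|\}. \tag{2}
$$

To distil, we use $W_z$ as a measurement operator, which requires $0\le z\le1$. The best choice is $h(0)=2/3$. To bound the cost we need only $\|W_z\|_\infty\le1$, so $z$ may be negative. The best choice is then $h(-1/2)=1/2$. The two rates in Theorem 1 are the negative logarithms of these two numbers.

## The gap survives large errors and sub-exponential entanglement generation

Let $\Gamma$ denote partial transposition, and let $\mathcal K$ be either the set of separable states or the set of PPT states, those with $\rho^\Gamma\ge0$. The negativity is $N(\rho)=\frac12(\|\rho^\Gamma\|_1-1)$. The standard robustness $R^s_{\mathcal K}(\rho)$ is the least $r\ge0$ such that $\rho=(1+r)\sigma-r\sigma'$ with $\sigma,\sigma'\in\mathcal K$.

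**Theorem 2.** *Let $M=N$ or $M=R^s_{\mathcal K}$, and let $\delta_n\ge0$ satisfy $\log(1+\delta_n)=o(n)$. At block length $n$, allow all positive trace-preserving maps $\Lambda$ with $M(\Lambda(\sigma))\le\delta_n$ for every $\sigma\in\mathcal K$. Then for all $\varepsilon\in[0,1)$,*

$$
E_c^\varepsilon(\omega_3)=1,\qquad E_d^\varepsilon(\omega_3)=\log_2\tfrac32 .
$$

*Moreover, the error $\eta_n$ of any allowed protocol obeys the following bounds.*

*(a) For distillation from $\omega_3$ at rate $R$, we have $1-\eta_n\le(1+2\delta_n)(3/2)^n\,2^{-Rn}$.*

*(b) For dilution into $\omega_3$ at rate $R<1$, and any fixed $0<\gamma<1-R$, we have $1-\eta_n\le2^{-\gamma^2n/(2\pi)}$ for all large $n$.*

Taking $M=R^s_{\mathcal K}$ and $\delta_n=0$ gives the non-entangling and the PPT-preserving operations. The statement contains Theorems 2, S9 and S14 of [6], which are the strengthened forms of Theorem 1 in that paper.

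For $\delta_n=0$, the value of the cost at all $\varepsilon<1$ was Conjecture S19 of [6]. Kondra *et al.* [9] proved it, with exponential decay, by constructing a sequence of many-copy witnesses for the standard robustness. A strong converse for general states has since been obtained [10]. In our proof no further witness has to be constructed: we let $z$ in (1) be complex.

## Discussion

The table compares the proof with the shortest earlier arguments known to us.

| Claim | Earlier argument | Argument here |
|---|---|---|
| $E_c\ge1$ | Tempered negativity and its three properties; separability of isotropic states [6] | Lemmas 3 and 4, with $z=-1/2$ |
| $E_d\ge\log_2\frac32$ | Hashing inequality [6, 7] | The same lemmas, with $z=0$ |
| Both upper bounds | Elementary [9] | As in [9] |
| Strong converse for the cost | Many-copy witnesses and robustness duality [9] | Jensen's formula in $z$ |

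Most of the individual ingredients have appeared before.

- The operator $2W_{-1/2}$ is the witness $X_3$ of [6], and multiples of $W_z$ with $-1/2\le z<0$ occur in the error analysis there. The idea of testing this witness against a signed decomposition of $\Phi_d$ also belongs to [6].
- The decomposition in Lemma 4 goes back to Vidal and Tarrach [11].
- Distillation by a measurement followed by a state preparation is standard [4, 12, 13], and it appears in Lemma S17 of [6].
- Lemma 3 is a dual counterpart of the known relation between negativity and the entrywise $\ell_1$ norm of maximally correlated states [14]. Sen and Lami [15] use that norm to bound the standard robustness.
- Controlling the constant term of a polynomial by its size on a short arc is a technique of Borwein and Erdélyi [16]. We use it in the geometric-mean form found in [17].

Our contribution is to obtain both rates and the strong converse from the entries of the single family (1), which makes the general theory unnecessary for this state. That theory does give information beyond Theorems 1 and 2. The tempered negativity bounds the cost of every state, and hashing reaches the rate $\log_2(3/2)$ by one-way LOCC. We do not reprove those facts.

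## Methods

We use one standard property of the trace distance. If two states are at distance $\eta$, their expectations of an operator $W$ differ by at most $2\eta\|W\|_\infty$, and by at most $\eta$ if $W$ is a projector.

### A. The main idea: look at the largest entry

Call an operator *correlated* if it has the form $W=\sum_{x,y}w_{xy}|xx\rangle\langle yy|$, and put $\|W\|_{\max}=\max_{x,y}|w_{xy}|$. The tensor power $W^{\otimes n}$ is again correlated, with strings as indices. Its entries are products of entries of $W$, so $\|W^{\otimes n}\|_{\max}=\|W\|_{\max}^n$.

**Lemma 3.** *If $W$ is correlated and $\sigma$ is a separable state, then $|\operatorname{Tr}W\sigma|\le\|W\|_{\max}$.*

*Proof.* By convexity it suffices to treat a pure product state $|a\rangle|b\rangle$. For such a state, Cauchy–Schwarz gives

$$
\Big|\sum_{x,y}w_{xy}\,\overline{a_xb_x}\,a_yb_y\Big|\le\|W\|_{\max}\Big(\sum_x|a_x||b_x|\Big)^2\le\|W\|_{\max}.\qquad\square
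$$

**Lemma 4.** *For $d\ge2$, the following two states are separable:*

$$
\tau_d=\frac{\mathbb 1-P_d}{d^2-d},\qquad \sigma_d=\frac1d\,\Phi_d+\Big(1-\frac1d\Big)\tau_d .
$$

*Proof.* The state $\tau_d$ is diagonal in the product basis. For $\sigma_d$, take independent uniform phases $\theta_1,\dots,\theta_d$ and form the product vector $\frac1d\sum_{x,y}e^{i(\theta_x-\theta_y)}|xy\rangle$. The $(xy,x'y')$ entry of its projector is $d^{-2}e^{i(\theta_x-\theta_y-\theta_{x'}+\theta_{y'})}$. This has mean $d^{-2}$ if $(x,x')=(y,y')$ or $(x,y)=(x',y')$, and mean zero otherwise. The average projector is therefore $d^{-2}(d\,\Phi_d+\mathbb 1-P_d)=\sigma_d$. $\square$

### B. Proof of Theorem 1

The projectors $Q$ and $\Phi_3$ are mutually orthogonal. Hence $W_z\omega_3=\omega_3$, and $\|W_z\|_\infty=1$ for $|z|\le1$. Together with Lemma 3, this gives

$$
\operatorname{Tr}W_z^{\otimes n}\omega_3^{\otimes n}=1,\qquad \big|\operatorname{Tr}W_z^{\otimes n}\sigma\big|\le h(z)^n\quad\text{for every separable state }\sigma. \tag{3}
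$$

Below, $d\ge2$, which holds at any positive rate once $n$ is large.

**(i) $E_c\ge1$.** Let a non-entangling map $\Lambda$ turn $\Phi_d$ into $\omega_3^{\otimes n}$ with error $\eta$. Put $W=W_{-1/2}^{\otimes n}$. We have $\Phi_d=d\sigma_d-(d-1)\tau_d$, and the states $\Lambda(\sigma_d)$ and $\Lambda(\tau_d)$ are separable by Lemma 4. So (3) gives

$$
1-2\eta\le\operatorname{Tr}W\Lambda(\Phi_d)=d\operatorname{Tr}W\Lambda(\sigma_d)-(d-1)\operatorname{Tr}W\Lambda(\tau_d)\le 2d\cdot2^{-n}. \tag{4}
$$

If $d\le2^{Rn}$ with $R<1$, the right-hand side tends to zero, so the error cannot vanish.

**(ii) $E_d\ge\log_2\frac32$.** For $d\le(3/2)^n$, consider the channel

$$
\Lambda(X)=\operatorname{Tr}[Q^{\otimes n}X]\,\Phi_d+\operatorname{Tr}[(\mathbb 1-Q^{\otimes n})X]\,\tau_d .
$$

It maps $\omega_3^{\otimes n}$ exactly to $\Phi_d$. For separable $\sigma$, (3) with $z=0$ gives $p:=\operatorname{Tr}Q^{\otimes n}\sigma\le(2/3)^n\le1/d$. Then

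$$
\Lambda(\sigma)=p\,\Phi_d+(1-p)\tau_d=pd\,\sigma_d+(1-pd)\tau_d
$$

is separable by Lemma 4. Thus $\Lambda$ is non-entangling, and $n$ copies yield $\lfloor n\log_2\frac32\rfloor$ ebits.

**(iii) $E_d\le\log_2\frac32$.** Let a non-entangling map $\Lambda$ turn $\omega_3^{\otimes n}$ into $\Phi_d$ with error $\eta$. Since $Q\le P_3$, we have $\omega_3^{\otimes n}\le(3/2)^n\sigma$ for the separable state $\sigma=(P_3/3)^{\otimes n}$. Positivity of $\Lambda$ and Lemma 3, with $\|\Phi_d\|_{\max}=1/d$, give

$$
1-\eta\le\operatorname{Tr}\Phi_d\Lambda(\omega_3^{\otimes n})\le(3/2)^n\operatorname{Tr}\Phi_d\Lambda(\sigma)\le(3/2)^n/d. \tag{5}
$$

If $d\ge2^{Rn}$ with $R>\log_2\frac32$, the error tends to one.

**(iv) $E_c\le1$.** The state $\omega_3$ is the uniform mixture of the three states $(|ii\rangle-|jj\rangle)/\sqrt2$ with $i<j$. Indeed, both are correlated operators with $w_{ii}=1/3$ and $w_{ij}=-1/6$ for $i\ne j$. Each of the three states is obtained from an ebit by local isometries. Making an independent shared random choice for each of $n$ ebits prepares $\omega_3^{\otimes n}$ exactly. A mixture of local isometries is non-entangling. $\square$

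### C. Proof of Theorem 2

For correlated $W$, the operator $W^\Gamma=\sum_{x,y}w_{xy}|xy\rangle\langle yx|$ is a diagonal matrix times the swap. Hence $\|W^\Gamma\|_\infty=\|W\|_{\max}$, and Lemma 3 extends to all states $\rho$:

$$
|\operatorname{Tr}W\rho|=|\operatorname{Tr}W^\Gamma\rho^\Gamma|\le\|W\|_{\max}\,\|\rho^\Gamma\|_1. \tag{6}
$$

**Achievability.** By (6), the bound $p\le(2/3)^n$ in step (ii) holds for all PPT inputs, so that channel sends PPT states to separable states. The mixture of local isometries in step (iv) preserves both separability and the PPT property. Both protocols are therefore allowed in every case, and both have zero error.

**Bound (a).** Put $K_n=1+2\delta_n$. Let $\Lambda$ be allowed and let $\sigma$ be separable, so that $\sigma\in\mathcal K$. The triangle inequality gives $N\le R^s_{\mathcal K}$, so $\|\Lambda(\sigma)^\Gamma\|_1\le K_n$ for either choice of $M$. By (6),

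$$
|\operatorname{Tr}W\Lambda(\sigma)|\le K_n\|W\|_{\max}\quad\text{for every correlated }W. \tag{7}
$$

Using (7) in the last step of (5) proves (a).

**Bound (b).** Let $d=2^{\lfloor Rn\rfloor}$, and take $n$ so large that $d\ge2$ and $2dK_n\le2^{(1-\gamma)n}$. For an allowed dilution map $\Lambda$, consider the polynomial

$$
f(z)=\operatorname{Tr}W_z^{\otimes n}\Lambda(\Phi_d),\qquad z\in\mathbb C .
$$

It satisfies $|f(z)|\le1$ for $|z|\le1$. Since $W_0^{\otimes n}$ projects onto the support of $\omega_3^{\otimes n}$, it also satisfies $f(0)\ge1-\eta_n$. We may assume $f(0)>0$, as otherwise (b) is immediate. Expanding $\Phi_d$ as in (4) and applying (7), we find

$$
|f(z)|\le2dK_n\,h(z)^n\le2^{-\gamma n}\big(2h(z)\big)^n .
$$

Now let $z=-\frac12e^{i\theta}$ with $|\theta|\le\gamma$. Then $|z+\frac12|\le\gamma/2$, so (2) gives $2h(z)\le1+\gamma/3\le2^{\gamma/2}$. Thus $|f|\le2^{-\gamma n/2}$ on a fraction $\gamma/\pi$ of the circle $|z|=\frac12$, and $|f|\le1$ on the rest.

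By Jensen's formula [18, Theorem 15.18], if a polynomial $f$ has $f(0)\ne0$, then $\log|f(0)|$ is at most the mean of $\log|f|$ over any circle centred at the origin. Therefore

$$
\log_2f(0)\le\frac1{2\pi}\int_{-\pi}^{\pi}\log_2\big|f\big(-\tfrac12e^{i\theta}\big)\big|\,d\theta\le-\frac{\gamma^2n}{2\pi},
$$

which proves (b).

By (a) and (b), the error tends to one at every distillation rate above $\log_2\frac32$ and at every dilution rate below $1$. Together with achievability, this gives the stated values for all $\varepsilon\in[0,1)$. $\square$
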